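# Lower Bounds for Boolean Queries with Decomposable Families of Itemsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequencies of a decomposable family of itemsets determine a tight upper bound for the frequency of any query itemset $Q$. Tatti and Heikinheimo compute this bound with a linear program. We ask whether the junction tree lets us replace the program with a closed formula, a dynamic program, or a maximum flow. For itemsets of size two, all three exist and have polynomial size. For slightly larger itemsets over $K$ attributes we prove unconditional lower bounds on exact computation. With itemsets of size three, formulas built from affine functions, sums, minima and maxima can require size $2^{\Omega(K)}$, and $(\min,+)$ circuits with positive scalars can require size $2^{\Omega(\sqrt K)}$. The first bound is tight. With itemsets of size four, flow networks with affine capacities can require $2^{K^{1/4-o(1)}}$ nodes. This rules out a natural form of a conjecture of Wald and Globerson.

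## 1 Introduction

A collection of itemsets is often used as a summary of binary data, and a basic task is to bound the frequency of an itemset that the summary leaves out. The best bounds are given by a linear program of exponential size [8], and finding them is NP-hard in general [13, 20]. Tatti and Heikinheimo [22] proposed using decomposable families, whose maximal itemsets form a junction tree. For such a family $\mathcal G$ over $K$ attributes, they answer a query $Q$ with linear programs having at most $2^{|Q|}|\mathcal G|K$ variables.

As a small example, let the maximal itemsets be $ab$ and $ac$, and let $Q=bc$. Treating the transactions with and without $a$ separately, we find that the largest possible frequency of $Q$ is
$$\min\{fr(ab),\,fr(ac)\}+\min\{fr(b)-fr(ab),\,fr(c)-fr(ac)\}.$$
No linear program is needed here. Nor is one needed when $Q$ contains every attribute, since then Dobra and Fienberg give a closed formula [4]. When the tree is a chain, Wald and Globerson express the bound as a maximum flow, and they conjecture that this connection extends beyond chains [24]. One may thus hope to do without linear programming whenever the itemsets are small.

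In this study we show that the hope is justified for pairs, such as Chow–Liu trees, and fails soon after.

- For triples, closed formulas can require size $2^{\Omega(K)}$. We also give formulas of size $2^{O(|Q|)}K^{O(1)}$, so an exponential factor in $|Q|$ is both necessary and sufficient for a closed form.
- For triples, dynamic programs using minima and positively weighted sums can require size $2^{\Omega(\sqrt K)}$, although the attribute graph has treewidth two.
- For itemsets of size four, flow networks with affine capacities can require $2^{K^{1/4-o(1)}}$ nodes.

These bounds use no complexity assumptions and allow arbitrary real constants. They hold even for deciding whether the frequency of $Q$ can reach $1/2$. They concern exact answers only.

Section 2 fixes the notation. Section 3 defines the three models and gives the upper bounds. Section 4 describes the construction behind the lower bounds, which are stated in Section 5. We discuss related work in Section 6 and open problems in Section 7. All proofs are in the Appendix.

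## 2 Preliminaries and Notations

Let $A$ be a set of $K$ binary *attributes*, also called items. An *itemset* is a subset of $A$. Given a distribution $p$ on $\{0,1\}^A$, the *frequency* of an itemset $X$ is $fr(X)=p(X=1)$. A *cell* of $X$ is an assignment of values to $X$. The *table* $p_X$ lists the probabilities of the cells.

Let $\mathcal G$ be a downward closed family of itemsets covering $A$. We call its maximal members *cliques*. The family is *decomposable* if the cliques can be arranged in a *junction tree*, that is, a tree in which the cliques containing any given attribute are connected. The intersection of two adjacent cliques is a *separator*, and it may be empty. We use the standard gluing property: nonnegative clique tables that agree on the separators are the marginals of a nonnegative measure [5].

A *frequency vector* is a vector $f=(fr(X))_{X\in\mathcal G}$ that comes from some distribution. By inclusion–exclusion, the clique tables are affine functions of $f$. For a nonempty query $Q\subseteq A$, let $U(f)$ be the maximum of $p(Q=1)$ over the distributions with frequency vector $f$. This is the upper end of the interval computed in [22].

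The following fact is due to Wald and Globerson [24], who state it for trees.

**Proposition 1.** *If $\mathcal G$ is decomposable, then $U(f)$ is the largest mass of a nonnegative measure $\mu$ that is supported on $\{Q=1\}$ and satisfies $\mu_C\le p_C$ for every clique $C$.*

By gluing, this is a linear program with one variable for each cell of each clique. Hence the factor $2^{|Q|}$ can be dropped from the program, and $U$ is computable in polynomial time. Our question is whether the program itself can be dropped.

## 3 Solving Queries without Linear Programming

In this section we define three ways of computing $U$ and show what they achieve.

### 3.1 Definition of the Models

Fix $\mathcal G$ and $Q$. An *input* is any affine function of $f$ with real coefficients.

1. A **formula** is a tree whose leaves are inputs. Its gates are binary sums, minima and maxima, and multiplications by real constants. Its size is the number of leaves.
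2. A **dynamic program** is an acyclic circuit whose gates are inputs, minima $\min(g,h)$, and sums $\alpha g+\beta h$ with constants $\alpha,\beta>0$. Results may be reused, and the circuit need not follow the junction tree. Its size is the number of gates.
3. A **network** is a directed graph with a source and a sink. Its capacities are inputs that are nonnegative on all frequency vectors. Its value is the maximum flow minus one more input, the *demand*. Its size is the number of nodes.

Such a device, with value $\varphi$, *computes* the query if $\varphi(f)=U(f)$ for every frequency vector $f$. By continuity, it is enough to require this for the frequency vectors of finite datasets. The device *decides* the query if, for every frequency vector,
$$\varphi(f)\ge 0\iff U(f)\ge 1/2 .$$
Subtracting $1/2$ turns a computing device into a deciding one. We prove upper bounds for computing and lower bounds for deciding.

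### 3.2 Upper Bounds

Suppose first that all itemsets have size at most two. The pairs then form a forest on $A$, and we root each component. Let $e_s(v)=0$ if $v\in Q$ and $s=0$, and let $e_s(v)=p(v=s)$ otherwise. For $s\in\{0,1\}$ define
$$B_s(v)=\min\Big\{e_s(v),\ \min_{u\text{ child of }v,\ t\in\{0,1\}}\big[p(v=s,u=1-t)+B_t(u)\big]\Big\}.$$

**Theorem 1.** *If $\mathcal G$ is decomposable with itemsets of size at most two, then $U=\min_{v\in A}[B_0(v)+B_1(v)]$. Every query is computed by a dynamic program of size $O(K)$, and by a formula and a network of size $K^{O(1)}$.*

For larger itemsets we pay a factor that is exponential in the size of the query.

**Theorem 2.** *Fix $w$. If $\mathcal G$ is decomposable with itemsets of size at most $w$, then every query is computed in each of the three models with size $2^{O(|Q|)}K^{O(1)}$.*

## 4 Encoding Polytopes with Decomposable Families

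In this section we show that a query can test whether a linear function is nonnegative on a polytope with exponentially many vertices.

Let $w\in\{3,4\}$ and $k=2^{w-2}$. We consider polytopes $D\subset\mathbb R^{k-1}\times\mathbb R^d$, where $d$ is arbitrary. In a point $(t,y)$ we call $t$ the *active part* and $y$ the *record*. Thus triples give one active coordinate, and itemsets of size four give three. We build polytopes from copies of $\{(0,0)\}$ with five operations.

1. **Update:** Replace one active coordinate $t_i$ by $0$, $-t_i$, $t_i/2$, $t_i+1$, or $t_i+t_j$ with $j\ne i$.
2. **Record:** Replace $y$ by $y+\Lambda(t)$, where $\Lambda$ is any real affine map.
3. **Mirror:** If $t_1\ge0$ on $D$, take the convex hull of $D$ and its image under $t_1\mapsto -t_1$.
4. **Hull:** Take the convex hull of $D\cup D'$.
5. **Join:** Take $\{(t,y+y') : (t,y)\in D,\ (t,y')\in D'\}$, provided that this is nonempty.

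The *cost* of a construction is its number of operations. A polytope that is used twice must be built twice.

**Example 1.** For a bit string $u$, let $\tau_0(u)=0$ and $\tau_j(u)=\pm(\tau_{j-1}(u)+1)/2$, where the sign is given by the $j$th bit. The values of $\tau_j$, for $j\geq1$, are the $2^j$ odd multiples of $2^{-j}$ in $(-1,1)$. Hence $\tau_j(u)$ determines the first $j$ bits of $u$. Moreover,
$$\tau_j^2=\frac{\tau_{j-1}^2+2\tau_{j-1}+1}{4},\qquad\text{so}\qquad \tau_n^2=\sum_{j=1}^n4^{\,j-1-n}(2\tau_{j-1}+1).\tag{1}$$
Use one active coordinate $t$. In round $j=1,\dots,n$, add $4^{j-1-n}(2t+1)$ to the third record coordinate, update $t$ to $(t+1)/2$, and mirror. Finally, record $1$ and $t$ in the first two coordinates. At cost $O(n)$ we obtain
$$\Pi_n=\operatorname{conv}\big\{\big(\tau,(1,\tau,\tau^2)\big) : \tau=\tau_n(u),\ u\in\{0,1\}^n\big\}.$$

For a polytope $D$, let $P_D=\{\theta\in\mathbb R^d : \theta\cdot y\ge0\text{ for all }(t,y)\in D\}$.

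**Theorem 3.** *Let $D$ have a construction of cost $c\ge1$. There are a decomposable family with $O(c)$ attributes and itemsets of size at most $w$, a query, and an affine map $\theta\mapsto f(\theta)$ with the following property. For all $\theta$ in a neighbourhood of $0$, the vector $f(\theta)$ is a frequency vector and*
$$U(f(\theta))\ge1/2\iff\theta\in P_D .$$

The proof stores real numbers as small deviations in the cell probabilities of the separators. The vector $\theta$ affects only the cliques that contain query items.

## 5 Lower Bounds for Boolean Queries

In this section we apply Theorem 3 to three polytopes, one for each model. The polygon $\Pi_n$ is already hard for formulas.

**Theorem 4.** *For every $n$ there are a decomposable family with $O(n)$ attributes and itemsets of size at most three, and a query, such that every formula deciding the query has size $2^{\Omega(n)}$.*

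Since $|Q|\le K$, the factor $2^{O(|Q|)}$ in Theorem 2 cannot be improved to $2^{o(|Q|)}$ for formulas.

Dynamic programs can reuse results, so a large number of vertices is not enough to defeat them. We join $n$ hulls of pairs of polygons. The resulting polytope has $2^n$ vertices that each need a wire of their own.

**Theorem 5.** *For every $n$ there are a decomposable family with $O(n^2)$ attributes and itemsets of size at most three, and a query, such that every dynamic program deciding the query has at least $2^{n-1}$ gates.*

For networks we use the fact that minimum cuts are described by reachability in a residual graph. A small network therefore gives a short communication protocol for a search problem, and we choose a polytope for which no short protocol exists.

**Theorem 6.** *For infinitely many $K$ there are a decomposable family with $K$ attributes and itemsets of size at most four, and a query, such that every network deciding the query has at least $2^{K^{1/4-o(1)}}$ nodes.*

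Theorem 6 transfers to the setting of Wald and Globerson [24]. Treat every clique and every separator as a variable with at most 16 states, and connect each clique to its separators. The pairwise marginals on this tree are affine in $f$, and $\{Q=1\}$ is a product event. Their conjecture is stated informally. Theorem 6 refutes the reading in which the maximal probability of such an event is the maximum flow of a polynomial-size network with affine capacities. It does not cover flows with side constraints.

## 6 Related Work

The query algorithm of [22] builds on safe projections [21]. The closest positive results are the closed formulas of [4], the compact program and the chain network of [24], and the programs of Padmanabhan and Natarajan for sums of Bernoulli variables on trees [15]. The hardness results in [13, 20] concern families that are not decomposable. We know of no earlier superpolynomial lower bound for these queries on decomposable families in any of our models.

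Průša and Werner encode arbitrary linear programs in marginal constraints [17]. Theorem 3 is in the same spirit, but their graphs have cycles, whereas we must stay within a junction tree with small cliques. The mirror operation comes from Ben-Tal and Nemirovski [1] and from Kaibel and Pashkovich [12]. Bogomolov et al. apply it to points on a parabola [2].

The proof of Theorem 4 combines Brent's splitting of formulas [3] with a count of oscillations, as used by Telgarsky for neural networks [23]. Hrubeš and Yehudayoff use polygons with many vertices in a similar way against monotone formulas [10].

Exchange arguments for monotone circuits go back to Schnorr [19] and to Jerrum and Snir [11]. Hertrich and Stargalla prove lower bounds for tropical circuits with scalar gates [9], which are essentially our dynamic programs. The hard instances known to us in this line of work live on graphs of large treewidth. Theorem 5 holds at treewidth two.

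The protocol in the proof of Theorem 6 is a game in the style of Karchmer and Wigderson [14]. The hard search problem and its communication lower bound are due to de Rezende et al. [6], who build on Razborov's rank method [18]. We include a short proof of the case we need. What we add is the encoding of this problem in a junction tree and the reduction from networks.

## 7 Conclusions and Future Work

Decomposable families make frequency queries tractable. Beyond pairs, however, exact upper bounds cannot in general be obtained from small closed formulas or small $(\min,+)$ recursions. From itemsets of size four onwards, they cannot be obtained from small flow networks either.

Our bound for formulas is tight, while the other two leave a gap to the $2^{O(K)}$ upper bound. We also do not know whether triples admit networks of polynomial size. Finally, our constructions rely on very small changes in the frequencies, and it would be useful to know the size needed for approximate answers.

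## A Appendix

### Proof of Proposition 1

Restricting a feasible distribution to $\{Q=1\}$ gives a measure $\mu$ of the required kind. Conversely, given $\mu$, the tables $p_C-\mu_C$ are nonnegative and agree on the separators. They glue to a measure $\nu$. The distribution $\mu+\nu$ has frequency vector $f$ and gives $\{Q=1\}$ at least the mass of $\mu$. ∎

### Proof of Theorem 1

Fix a mass $m\ge0$. The constraints of Proposition 1 imply $\mu(v=s)\le e_s(v)$, so we may add these constraints at every attribute.

We claim that a nonnegative table $(\mu_0,\mu_1)$ of mass $m$ on $v$ extends feasibly to the subtree of $v$ if and only if $\mu_s\le B_s(v)$ for both $s$, and $m\le B_0(u)+B_1(u)$ for every proper descendant $u$.

By induction, for each child $u$ we need a nonnegative $2\times2$ table with row sums $\mu_s$, entries at most $p(v=s,u=t)$, and column sums at most $B_t(u)$. By the max-flow min-cut theorem, it exists if and only if
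$$\sum_{s\in S}\mu_s\le\sum_{t\in T}B_t(u)+\sum_{s\in S,\ t\notin T}p(v=s,u=t)\qquad\text{for all }S,T\subseteq\{0,1\}.$$
The case $T=\emptyset$ follows from $\mu_s\le e_s(v)$. The case $|S|=|T|=1$ gives the terms in the definition of $B_s(v)$. The case $|T|=2$ amounts to $m\le B_0(u)+B_1(u)$. This also implies the case $|S|=2$, $|T|=1$, because $B_{1-t}(u)\le p(u=1-t)$. The claim follows.

Different components are constrained only to have the same mass. Hence $m$ is feasible exactly when $m\le B_0(v)+B_1(v)$ for all $v$.

The recursion is a dynamic program of size $O(K)$. When unrolled, $B_s(v)$ is a minimum, over $u$ in the subtree of $v$ and over $t$, of $e_t(u)$ plus an entry of a $(\min,+)$ product of $2\times2$ matrices. Splitting a product in the middle shows that an entry of a product of $l$ matrices of fixed dimension has a formula of size $l^{O(1)}$. Finally, a $(\min,+)$ formula with nonnegative leaves is a series-parallel network, with minima in series and sums in parallel. ∎

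### Proof of Theorem 2

By duplicating cliques we may assume that the junction tree has $O(K)$ nodes and degree at most three. For each $q\in Q$ mark one clique containing $q$. It suffices to impose $q=1$ there.

An unmarked leaf can be deleted, since a table $\mu_S\le p_S$ on its separator extends to the leaf in proportion to $p$. After all such deletions, $O(|Q|)$ nodes are marked or have degree three. They are connected by paths.

Consider such a path, with inner cliques $C_1,\dots,C_l$ and separators $S_0,\dots,S_l$. Let $\alpha$ and $\beta$ be tables of equal mass on $S_0$ and $S_l$. If $l=0$, we require $\alpha=\beta$. Otherwise, view each cell of $C_i$ as an arc from its restriction to $S_{i-1}$ to its restriction to $S_i$, with its probability as the capacity. Feasible tables on the path are then flows from $\alpha$ to $\beta$.

By Gale's theorem [7], such a flow exists if and only if
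$$\alpha(W_0)-\beta(W_l)\le\kappa(W_0,W_l):=\min_{W_1,\dots,W_{l-1}}\sum_{i=1}^l\operatorname{cap}_i(W_{i-1},W_i)$$
for all $W_0$ and $W_l$. Here $W_i$ is a set of cells of $S_i$, and $\operatorname{cap}_i$ is the capacity of the arcs from $W_{i-1}$ to the complement of $W_i$. Each $\kappa$ is an entry of a $(\min,+)$ product of matrices of bounded dimension, so it has a formula of size $K^{O(1)}$.

Thus $U$ is the optimum of a linear program with $O(|Q|)$ variables and inequalities. Its matrix is fixed, and its right-hand sides are zeros, cell probabilities, and values of $\kappa$. By duality, $U$ is the minimum of $2^{O(|Q|)}$ fixed nonnegative combinations of the right-hand sides, one for each dual vertex. Pushing the constants to the leaves gives a $(\min,+)$ formula with nonnegative leaves. This is also a dynamic program and a network. ∎

### Proof of Theorem 3

We first define a class of linear systems. We then express $P_D$ by such a system, and finally turn the system into a family of itemsets.

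**Conditions.** A *condition* assigns a set $R(\theta)\subseteq\mathbb R^k$ to each $\theta$. Conditions are built with three rules.

- **(B)** Require $x_1\le\ell(\theta)$, or require $x_1\ge\ell(\theta)$, where $\ell$ is a linear form.
- **(E)** Require that there are $x_{k+1},\dots,x_{2k}$ with $x_1+\dots+x_{2k}=0$ such that given $k$-tuples of distinct coordinates satisfy given conditions.
- **(S)** Require $x\in R(\theta)+R'(\theta)$, where $R$ and $R'$ are conditions.

The *length* of a condition is the number of rule applications, with no reuse.

Rule (E) lets us intersect conditions and permute coordinates. With (B), we can therefore fix any coordinate to a linear form in $\theta$. With (S), we can translate a condition by a vector of linear forms.

The *substitution* $x_i\leftarrow z$ turns $R$ into the condition that $x$, with $x_i$ replaced by $z$, lies in $R$. Suppose that $T$ is a condition involving only two coordinates. Then (E) lets us substitute some $z$ with $(x_i,z)\in T$: take $z=x_{k+1}$ and leave the other new coordinates free. Each of the following substitutions uses $R$ once and adds $O(1)$ to the length.

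- $x_i\leftarrow0$. Take $T=\{z=0\}$.
- $x_i\leftarrow-x_i$. Fixing all new coordinates in (E) to zero gives the condition $x_1+\dots+x_k=0$. For $k=2$ this is the required $T$. For $k=4$, substituting zeros gives $x_1+x_2=0$, and also $x_1+x_2+x_3=0$.
- $x_i\leftarrow x_i\pm x_j$. In (E) we can force $x_{k+1}=-x_i-x_j$. For $k=2$ we fix $x_4=0$, and for $k=4$ we use the three-term condition above. Combine this with negations.
- $x_i\leftarrow x_i/2$, and $x_i\leftarrow z$ for some $z\le-|x_i|$. The conditions $x_i-2z=0$ and $z\pm x_i\le0$ follow from (B) and the previous item.

**From polytopes to conditions.** Write $x=(s,r)\in\mathbb R^{k-1}\times\mathbb R$ and let
$$R_D(\theta)=\{(s,r) : s\cdot t+r+\theta\cdot y\ge0\text{ for all }(t,y)\in D\}.$$
We show by induction that $R_D$ is a condition of length $O(c)$. For $D=\{(0,0)\}$ it is $r\ge0$.

The five updates correspond, in order, to the substitutions $s_i\leftarrow0$, $s_i\leftarrow-s_i$, $s_i\leftarrow s_i/2$, $r\leftarrow r+s_i$, and $s_j\leftarrow s_j+s_i$. Recording translates $(s,r)$ by linear forms in $\theta$. A hull corresponds to an intersection.

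Mirroring corresponds to $s_1\leftarrow-|s_1|$. Since $t_1\ge0$ on $D$, this is the same as substituting some $z\le-|s_1|$.

A join corresponds to $R_D+R_{D'}$. Every member of this sum is clearly valid for the join. Conversely, let $(s,r)$ be valid for the join. Linear programming duality gives a multiplier $s'$ for the constraint $t=t'$ such that
$$r+\min_{D}\big[(s-s')\cdot t+\theta\cdot y\big]+\min_{D'}\big[s'\cdot t'+\theta\cdot y'\big]\ge0 .$$
Splitting $r$ accordingly puts $(s,r)$ in $R_D+R_{D'}$.

Finally, intersect $R_D$ with $x=0$. The resulting condition $R$ has length $O(c)$, and $R(\theta)\ne\emptyset$ exactly when $\theta\in P_D$.

**From conditions to itemsets.** We generate the items one at a time, which defines a distribution $p$. A *port* is a set of $w-1$ items whose $2k$ cells all have positive probability, together with an ordered list of $k$ *marked* cells. Given another distribution $\pi$, the *reading* of the port is the vector of the differences $\pi(X)-p(X)$ over its marked cells $X$.

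We start with a port of independent fair coins and attach $R$ to it recursively, as described below. Each new item depends only on the initial port or on a subset of an earlier clique, and it forms a new clique with that set. Hence the family is decomposable.

*Moving the marked cells.* Take two cells of a port that differ only in the item $a$. Let a new item $a'$ equal $1-a$ on these two cells and $a$ elsewhere. Replacing $a$ by $a'$ gives a port whose cells are the same events, with two of them exchanged. These transpositions generate all permutations of the cells. So $O(1)$ new items put the marked cells in any positions we like.

*Rule (E).* Move the marked cells to those with $b=0$, where $b$ is an item of the port. Replace the other items one at a time. Each item $a$ is replaced by an item that equals $a$ if $b=0$ and is a fresh fair coin if $b=1$. The final port has the same $k$ marked events and $k$ new cells. These $2k$ cells represent $x_1,\dots,x_{2k}$. Attach each subcondition to this port, marking the cells of its tuple.

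*Rule (S).* Move the marked cells to those with $a\ne b$, where $a$ and $b$ are items of the port. Let a new item $a'$ equal $a$ if $a=b$, and let it be a fresh fair coin otherwise. This splits each marked cell in two. The part with $a'=b$ is a cell of the port in which $a'$ replaces $b$. The part with $a'=a$ is a cell of the port in which $a'$ replaces $a$. All cells of both ports have positive probability. Mark these parts in the inherited order, and attach one subcondition to each port.

*Rule (B).* The bound on the reading has the form $\pi(E)\le p(E)+\ell'(\theta)$. Here $E$ is the first marked cell or its complement, and $\ell'=\pm\ell$. Add the indicator $e$ of $E$ as an item. Then add a query item $q$, with the clique $\{e,q\}$ and
$$p(e=1,q=1)=\tfrac12\big(p(E)+\ell'(\theta)\big),\qquad p(e=0,q=1)=p(e=0).$$
Since $p(E)>0$, this is a valid table for small $\theta$.

Let $Q$ consist of all the query items. There are $O(c)$ items, every clique has at most $w$ of them, and the frequency vector $f(\theta)$ is affine in $\theta$.

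**Correctness.** Suppose that $U(f(\theta))\ge1/2$. Scale the measure $\mu$ of Proposition 1 to mass $1/2$ and put $\pi=2\mu$. Since $\pi_C\le2p_C$, every deterministic relation used above holds $\pi$-almost surely. Thus the readings satisfy the equations of (E) and (S). For each rule (B) we have
$$\pi(E)=2\mu(e=1,q=1)\le p(E)+\ell'(\theta).$$
Hence $R(\theta)\neq\emptyset$.

Conversely, suppose that $R(\theta)\ne\emptyset$. Together with its auxiliary variables, $R$ is a linear system with a fixed matrix and a right-hand side linear in $\theta$. A solution can be chosen on a minimal face by one of finitely many linear maps, so there is a solution of norm $O(\|\theta\|)$.

We generate $\pi$ in the same order as $p$, keeping all deterministic relations, so that the readings equal this solution. On the initial port, an unmarked cell absorbs the total deviation. In (E), when $b=1$, we draw the new items jointly so that the $k$ new cells get their prescribed masses. These masses add up to $\pi(b=1)$ because $x_1+\dots+x_{2k}=0$. In (S), we split each marked cell in the prescribed proportion. We set every query item to $1$.

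As $\theta\to0$, the distribution of the non-query items under $\pi$ tends to their distribution under $p$, and it stays within the support of $p$. So $\pi_C\le2p_C$ for small $\theta$ on every clique without a query item. On a clique $\{e,q\}$, the same inequality follows from (B) and from $\pi(e=0)\le2p(e=0)$. Proposition 1 with $\mu=\pi/2$ gives $U(f(\theta))\ge1/2$. ∎

### Proof of Theorem 4

Apply Theorem 3 to $D=\Pi_n$ with $w=3$. Then $P_D$ consists of the coefficient vectors of the quadratic polynomials that are nonnegative at all values of $\tau_n$.

For $\xi\in[-1,1]$, let $\theta(\xi)$ be the coefficient vector of $\varepsilon((\tau-\xi)^2-4^{-n})$ as a polynomial in $\tau$, where $\varepsilon>0$ is small. If $\xi$ is a value of $\tau_n$, then $\theta(\xi)\notin P_D$. If $\xi$ is midway between two consecutive values, then $\theta(\xi)\in P_D$.

Substitute $f(\theta(\xi))$ into a formula that decides the query. Its leaves become polynomials in $\xi$ of degree at most two, so its value is piecewise quadratic. The set where the value is negative has at least $2^n$ components. Each piece meets at most two of them, so there are at least $2^{n-1}$ pieces.

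Let $N(s)$ be the largest number of pieces of a formula with at most $s$ such leaves. We may push all constants to the leaves, exchanging minima and maxima under negative constants. A formula with $s\ge2$ leaves has a subformula $g$ with between $s/3$ and $2s/3$ leaves. We claim that the whole formula equals
$$\min\{u,\max\{l,\ g+b\}\},$$
where $b$, $l$ and $u$ are formulas that each use every leaf outside $g$ at most once, or are $0$, $-\infty$ and $+\infty$, respectively.

To see this, follow the path from $g$ to the root. Adding a subformula $h$ adds $h$ to all of $b$, $l$ and $u$. A minimum with $h$ replaces $u$ by $\min(u,h)$. A maximum with $h$ replaces $l$ and $u$ by $\max(l,h)$ and $\max(u,h)$.

The pieces of $g,b,l,u$ have a common refinement with at most $4N(2s/3)$ intervals. Each of the two outer operations at most triples this number. Hence $N(s)\le36N(2s/3)$, and so $N(s)=O(s^9)$. It follows that $s=2^{\Omega(n)}$. ∎

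### Proof of Theorem 5

Let $\Gamma_D$ be the cone generated by the records of $D$, so that $P_D$ is its dual cone. In this proof and the next we use the following consequence of Farkas' lemma.

$(*)$ If $P_D=\{\theta:\theta\cdot a\ge0\text{ for all }a\in F\}$ for a finite set $F$, then $F$ generates $\Gamma_D$. In particular, every extreme ray of $\Gamma_D$ contains a nonzero member of $F$.

**The polytope.** The record has $2n$ blocks of three coordinates, indexed by $(i,b)\in\{1,\dots,n\}\times\{0,1\}$. Let $\Pi^{i,b}$ be a copy of $\Pi_n$ that records in block $(i,b)$. Let $D$ be the join, over all $i$, of the hulls of $\Pi^{i,0}$ and $\Pi^{i,1}$. The cost is $O(n^2)$, and we apply Theorem 3 with $w=3$.

In any $y\in\Gamma_D$, each block lists the mass and the first two moments of a nonnegative measure on the line. The total mass and the total first moment of the blocks $(i,0)$ and $(i,1)$ do not depend on $i$. Let $\rho(y)\in\mathbb R^{2n}$ be the projection onto the masses.

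For $u\in\{0,1\}^n$ write $\tau_u=\tau_n(u)$. Let $y_u$ have $(1,\tau_u,\tau_u^2)$ in each block $(i,u_i)$ and zeros elsewhere. This is a record of $D$. Put $\hat u=\rho(y_u)$. The vectors $\hat u$ are distinct 0/1 vectors on a hyperplane that misses the origin. No three of them are collinear, so any three are linearly independent.

**Claim.** *Each $y_u$ spans an extreme ray of $\Gamma_D$. If $u\neq v$, $y,y'\in\Gamma_D$, and $y+y'$ is a nonnegative combination of $y_u$ and $y_v$, then $\rho(y)\in\operatorname{span}(\hat u,\hat v)$.*

We prove the second statement first. A block that vanishes in both $y_u$ and $y_v$ vanishes in $y$. Suppose that $u_i\ne v_i$. The function $(\tau-\tau_u)^2$ integrates to zero in block $(i,u_i)$ of $y+y'$, and hence in that block of $y$. So this block of $y$ is $\alpha_i(1,\tau_u,\tau_u^2)$. Likewise, block $(i,v_i)$ is $\beta_i(1,\tau_v,\tau_v^2)$.

Neither $\alpha_i+\beta_i$ nor $\alpha_i\tau_u+\beta_i\tau_v$ depends on $i$, and $\tau_u\ne\tau_v$. Thus $\alpha_i=\alpha$ and $\beta_i=\beta$ for all such $i$. If $u_i=v_i$, then block $(i,u_i)$ has mass $\alpha+\beta$. Therefore $\rho(y)=\alpha\hat u+\beta\hat v$.

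If $y+y'$ is a multiple of $y_u$ alone, the same integration applies to every block $(i,u_i)$. The masses of these blocks are equal, so $y$ is a multiple of $y_u$. This proves the claim.

**Selections.** Take a dynamic program $\varphi$ that decides the query, and substitute $f(\theta)$. Since $0$ is on the boundary of $P_D$, we have $\varphi(0)=0$.

Replace each minimum whose arguments differ at $\theta=0$ by its smaller argument. Then subtract from each input its value at $0$. This does not change $\varphi$ near $0$, and it makes the circuit positively homogeneous. Now, for every $\theta$, we have $\varphi(\theta)\ge0$ exactly when $\theta\in P_D$.

A *selection* keeps one incoming wire of each minimum and both incoming wires of each sum. Under a selection, every gate computes a linear form that bounds its true value from above. We identify this form with its coefficient vector. The function $\varphi$ is the minimum of the output forms over all selections.

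By $(*)$, for each $u$ we can fix a selection whose output is $\gamma_uy_u$ with $\gamma_u>0$. Let $a_{g,u}$ be the form at gate $g$ under this selection. We say that $u$ *uses* a gate or a wire if it lies on a path of selected wires ending at the output.

**Exchange.** Let distinct $u$ and $v$ both use $g$, and put $\Delta=a_{g,u}-a_{g,v}$. In the selection of $u$, overwrite the value of $g$ by $a_{g,v}$. The output becomes $y=\gamma_uy_u-\lambda\Delta$, where $\lambda>0$ is the total weight of the selected paths from $g$ to the output.

All gates are monotone, so this form still bounds $\varphi$ from above. It is therefore nonnegative on $P_D$, that is, $y\in\Gamma_D$. By symmetry, $y'=\gamma_vy_v+\lambda'\Delta\in\Gamma_D$ for some $\lambda'>0$. The claim applies to $\lambda'y+\lambda y'$, and it gives
$$\rho(a_{g,u}-a_{g,v})=c_{uv}\hat u-c_{vu}\hat v$$
for unique numbers $c_{uv}$ and $c_{vu}$.

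Suppose that a third string $v'$ also uses $g$. Add the three equations around the triangle $u,v,v'$. The left sides cancel, and linear independence gives $c_{uv}=c_{uv'}$. So, whenever $u$ and some other string use $g$, the number $c(g,u)=c_{uv}$ does not depend on the choice of $v$.

**Private wires.** Suppose that every wire used by $u$ is also used by another string. Then $c(g,u)$ is defined for every gate $g$ used by $u$. We show by induction that it is zero.

- If $g$ is an input, then $a_{g,u}=a_{g,v}$.
- If $g=\alpha h+\beta h'$, then every string using $g$ uses both $h$ and $h'$. Hence $c(g,u)=\alpha c(h,u)+\beta c(h',u)=0$.
- If $g$ is a minimum and $u$ selects $h$, choose $v\neq u$ using the same wire. Then $a_{g,u}-a_{g,v}=a_{h,u}-a_{h,v}$, so $c(g,u)=c(h,u)=0$.

At the output, however, $c(g,u)=\gamma_u>0$. This contradiction shows that each of the $2^n$ strings uses a wire that no other string uses. Each gate has at most two incoming wires, so there are at least $2^{n-1}$ gates. ∎

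### Proof of Theorem 6

**A hard search problem.** In the pebble game on a directed acyclic graph, a pebble may be placed on a node whose predecessors all carry pebbles, and any pebble may be removed. Paul, Tarjan and Celoni [16] construct, for infinitely many $n$, graphs with $n$ nodes and indegree at most two in which some node cannot be pebbled with $h=\Omega(n/\log n)$ pebbles. Number the nodes in topological order. By deleting later nodes, we may assume that this node is the last one, $n$.

Let $\sigma$ be the least power of two with $\sigma-1\ge16n/h$. Thus $\sigma=O(\log n)$. Alice and Bob hold strings $u$ and $v$ of $L=n\log_2\sigma$ bits. We read a string as $n$ consecutive symbols $u[1],\dots,u[n]$, each with $\sigma$ possible values. The players must agree on one of the following answers:

- the statement that $u[n]=v[n]$;
- a node $i$ such that $u[i]\ne v[i]$, while the symbols agree at all predecessors of $i$.

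We show, following [6], that a deterministic protocol needs at least $h$ bits.

Let $\mathcal R$ be the collection of node sets reachable from $\emptyset$ by the following moves, without ever exceeding size $h$: a node may be added or removed when all its predecessors are in the set. No member of $\mathcal R$ contains $n$. Define the matrix
$$M(u,v)=\sum_{S\in\mathcal R}(-1)^{|S|}\prod_{i\notin S}\mathbf 1\big[u[i]\ne v[i]\big].$$
Up to sign, the term of $S$ is a tensor product of $\sigma\times\sigma$ matrices. It has the all-ones matrix $J$ at the nodes in $S$, and $J-I$ at the others. On the $n$th tensor power of the kernel of $J$, only the term $S=\emptyset$ acts, and it acts as $\pm I$. Hence $\operatorname{rank}M\ge(\sigma-1)^n$.

A protocol with $c$ bits partitions $M$ into at most $2^c$ rectangles, each with a common answer. If the answer is $u[n]=v[n]$, then every term vanishes on the rectangle.

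If the answer is a node $i$, then only the sets $S$ containing all predecessors of $i$ contribute. For such a set with $i\notin S$ and $|S|<h$, we have $S\in\mathcal R$ if and only if $S\cup\{i\}\in\mathcal R$, and the two terms cancel. Only terms with $|S|=h$ remain. So the rectangle has rank at most $\binom nh\sigma^{n-h}$.

By subadditivity of rank,
$$2^c\ge\frac{(\sigma-1)^n}{\binom nh\sigma^{n-h}}\ge e^{-n/(\sigma-1)}\Big(\frac{\sigma h}{en}\Big)^h\ge\big(16e^{-17/16}\big)^h\ge2^h .\tag{2}$$

**The polytope.** Take $w=4$, and call the three active coordinates $(t,z,t')$. A *round* performs, in this order,
$$t'\leftarrow t,\qquad z\leftarrow(z+2t+1)/4,\qquad t\leftarrow(t+1)/2,$$
and then mirrors $t$. A round has constant cost. By Eq. (1), $j$ rounds starting from the origin give the convex hull of the points
$$a_j(u)=\big(\tau_j(u),\ \tau_j(u)^2,\ \tau_{j-1}(u)\big).$$
Replacing a mirror by a fixed choice of sign fixes the corresponding bit of $u$.

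Suppose that bit $j$ belongs to the symbol of node $i$. The *pattern* $\lambda_j(u)$ consists of the symbols at the predecessors of $i$, together with the bits of $u[i]$ up to and including bit $j$. It depends only on the first $j$ bits of $u$, and it takes at most $\sigma^3$ values. The record has one coordinate for each pair $(j,\lambda)$, with unit vector $\mathbf e_{j,\lambda}$. Let
$$F_j=\operatorname{conv}\big\{\big(a_j(u),\ \mathbf e_{j,\lambda_j(u)}\big) : u\in\{0,1\}^L\big\}.$$
This polytope has cost $O(\sigma^3L)$. Indeed, for each pattern we run $j$ rounds with the bits of the pattern fixed and record its unit vector. We then take the hull over the patterns.

Let $D_0$ be the origin. Obtain $D_j$ by applying one round to $D_{j-1}$ and joining the result with $F_j$. We have $|t|\le1$ at the start of every round, so the mirrors are allowed. The polytope $D=D_L$ has cost $O(\sigma^3L^2)$. Theorem 3 therefore gives a family with $K\le n^{2+o(1)}$ attributes.

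Every record of $D$ consists of $L$ probability vectors, one for each $j$. The vector $y_u=\sum_j\mathbf e_{j,\lambda_j(u)}$ is a record of $D$. It is a vertex of this product of simplices, so it spans an extreme ray of $\Gamma_D$.

**Bob's vectors.** From $v$ we define 0/1 vectors $\theta_0,\dots,\theta_L$, which all lie in $P_D$.

- For $j\ge1$, the vector $\theta_j$ indicates the coordinates $(j,\lambda)$ in which $\lambda$ agrees with $v$ on the predecessor symbols and disagrees with $v$ on bit $j$.
- The vector $\theta_0$ indicates the coordinates $(L,\lambda)$ in which $\lambda$ gives node $n$ the symbol $v[n]$.

Any $j$ with $\theta_j\cdot y_u>0$ yields a correct answer to the search problem.

We claim that if a point of $D_j$ has a record orthogonal to $\theta_1,\dots,\theta_j$, then its active part is $a_j(v)$ and its $j$th probability vector is $\mathbf e_{j,\lambda_j(v)}$.

Records are nonnegative, so the induction hypothesis applies to the points of $D_{j-1}$ from which the point is formed. For $j=1$ these points are the origin. Hence the point has $z=\tau_j(v)^2$ and $t'=\tau_{j-1}(v)$.

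The join with $F_j$ expresses its active part and its $j$th probability vector as the expectation of $(a_j(u),\mathbf e_{j,\lambda_j(u)})$ over some random string $u$. By Eq. (1), the values of $z$ and $t'$ force $\tau_{j-1}(u)$ to have mean $\tau_{j-1}(v)$ and variance zero. So $u$ agrees with $v$ on the first $j-1$ bits almost surely. Orthogonality to $\theta_j$ then forces agreement on bit $j$. This proves the claim.

For $j=L$, the claim shows that a record orthogonal to $\theta_1,\dots,\theta_L$ has inner product $1$ with $\theta_0$. Thus the average of $\theta_0,\dots,\theta_L$ is strictly positive on all records of $D$. It therefore lies in the interior of $P_D$.

**The protocol.** Suppose that a network with $m$ nodes decides the query. A *cut* is a node set that contains the source but not the sink. For a cut $X$, let $\ell_X(\theta)$ be its capacity minus the demand, evaluated at $f(\theta)$. This function is affine. In a small open ball $B$ around $0$, we have $\theta\in P_D$ if and only if $\ell_X(\theta)\ge0$ for all cuts $X$.

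Near $0$ only the cuts with $\ell_X(0)=0$ matter, so these cuts define the cone $P_D$. By $(*)$, for each $u$ there is a cut $X_u$ such that $\ell_{X_u}(\theta)$ is a positive multiple of $\theta\cdot y_u$.

For each $\theta\in P_D\cap B$, fix a directed graph $H(\theta)$ on the nodes of the network such that
$$\ell_X(\theta)=0\iff\text{no arc of }H(\theta)\text{ leaves }X .$$
If the maximum flow equals the demand, take the residual graph of a maximum flow. Otherwise take a single arc from the source to the sink.

Scale Bob's vectors so that they lie in $B$. Fix a point $\theta^*\in B$ in the interior of $P_D$, known to both players.

Since $\ell_{X_u}(\theta^*)>0$, Alice can name an arc $(a,b)$ of $H(\theta^*)$ that leaves $X_u$. Bob considers the set $Y$ of nodes reachable from the source or from $a$ in the union of $H(\theta_0),\dots,H(\theta_L)$.

Suppose that $Y$ contains neither the sink nor $b$. Then $Y$ is a cut, and $\ell_Y$ vanishes at every $\theta_j$, and hence at their average. The affine function $\ell_Y$ is nonnegative in a neighbourhood of this average, so it is identically zero. But the arc $(a,b)$ leaves $Y$, so $\ell_Y(\theta^*)\neq0$. This is a contradiction.

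Bob therefore has a path with at most $m$ nodes that starts inside $X_u$ and ends outside it. The players perform a binary search on this path: Bob names a node, and Alice tells him whether it lies in $X_u$. They find an arc that leaves $X_u$. Bob then announces an index $j$ such that this arc belongs to $H(\theta_j)$. Now $\ell_{X_u}(\theta_j)>0$, so $\theta_j\cdot y_u>0$, and the search problem is solved.

The protocol uses $O(\log^2m+\log L)$ bits. By Eq. (2), this is at least $h=\Omega(n/\log n)$. Since $K\le n^{2+o(1)}$, we conclude that
$$\log_2 m=\Omega\big(\sqrt{n/\log n}\big)\ge K^{1/4-o(1)} .\qquad∎$$
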